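# THE EXACT PARAMETER RANGE OF THE CHEBYSHEV–HALLEY FAMILY UNDER THE γ-CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Chebyshev–Halley iteration with parameter $0\le\lambda\le1$ is known to converge in every Banach space under the γ-condition with $\alpha\le3-2\sqrt2$. We prove that no other real parameter has this property. For each $\lambda\notin[0,1]$ there is a polynomial system in a finite-dimensional $\ell^1$ space which satisfies the γ-condition with $\alpha<3-2\sqrt2$, and on which the iteration is defined but does not converge. At a small distance $\varepsilon$ from $[0,1]$, the best constant valid in all real Banach spaces is $3-2\sqrt2-\exp(-\varepsilon^{-1/2+o(1)})$.

*Key words:* Chebyshev–Halley family, Majorizing method, γ-Condition, Optimal constant, Stability.

## 1. Introduction

Let $f:D\subseteq E\to F$ be a $C^3$ map between real Banach spaces. A zero of $f$ can be sought by the Chebyshev–Halley iteration

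$$x_{n+1}=x_n-\Big[I+\tfrac12H_f(x_n)\big(I-\lambda H_f(x_n)\big)^{-1}\Big]f'(x_n)^{-1}f(x_n),\tag{1.1}$$

where $H_f=f'^{-1}f''f'^{-1}f$ and $\lambda$ is real. The values $\lambda=0,\frac12,1$ give the Chebyshev, Halley and super-Halley methods.

Theorems of Kantorovich type for this family go back to [1, 5]. Han [6] found a sign error in [1], and proved that all members with $0\le\lambda\le1$ converge under Wang's γ-condition [9] as soon as

$$\alpha\le\alpha_0:=3-2\sqrt2 .$$

This is also the constant in the sharp form [10] of Smale's point estimate [8] for Newton's method. More general majorizing functions were treated later, for the family in [11] and for Halley's method in [7].

These results do not say whether the restriction on $\lambda$ is necessary. It enters the proof only because the coefficients $\lambda$ and $1-\lambda$ have to be nonnegative, and one-dimensional evidence suggests that it could be relaxed. The order is at least three for every $\lambda$. At $\alpha=\alpha_0$ the majorizing sequence increases to its root for every $\lambda\le\frac32$. On complex quadratic polynomials, $\lambda=1$ lies in the middle of a region of good behavior [2].

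We show that the restriction is nevertheless exact: the constant $\alpha_0$ is valid in all real Banach spaces if and only if $0\le\lambda\le1$ (Theorem 4.1). We also measure the loss near the endpoints. If $\alpha^*(\lambda)$ is the best constant and $\varepsilon=\operatorname{dist}(\lambda,[0,1])>0$ is small, then (Theorem 6.1)

$$\exp\Big(-C\sqrt{\varepsilon^{-1}\log(1/\varepsilon)}\Big)\le\alpha_0-\alpha^*(\lambda)\le\exp\big(-c/\sqrt\varepsilon\big).\tag{1.2}$$

Thus the loss is positive, but smaller than every power of $\varepsilon$.

The right inequality comes from a stability theorem (Theorem 5.1). For $\lambda\in[0,1]$ and $\alpha<\alpha_0$, every step may carry an error of order $1/\log^2(\alpha_0-\alpha)$ relative to the Newton correction. For comparison, the tolerance obtained in [4] for Newton's method, where the error is measured by the relative residual, is of order $\alpha_0-\alpha$.

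## 2. Majorizing Function

Put $r=1-1/\sqrt2$.

**Definition 1.** *Let $\beta,\gamma>0$ and $\alpha=\beta\gamma$. The map $f$ satisfies the γ-condition at $x_0$ if $f'(x_0)$ is invertible, $D$ contains the ball $\|x-x_0\|<r/\gamma$, and on this ball*

$$\|f'(x_0)^{-1}f(x_0)\|\le\beta,\quad\|f'(x_0)^{-1}f''(x_0)\|\le2\gamma,\quad\|f'(x_0)^{-1}f'''(x)\|\le\frac{6\gamma^2}{(1-\gamma\|x-x_0\|)^4}.\tag{2.1}$$

The last bound is the third derivative of the majorizing function. Its exponent is misprinted as 3 in [6, (2.4)].

**Definition 2.** *$\alpha^*(\lambda)$ is the supremum of the numbers $a$ such that, in all real Banach spaces, the γ-condition with $\alpha\le a$ implies that (1.1) is defined for all $n$ and converges to a zero of $f$.*

By an affine change we may take $x_0=0$, $f'(0)=I$ and $\gamma=1$, so that $\alpha=\beta$. Write

$$g(t)=\beta+\frac{t^2}{1-t},\qquad h(t)=g(t)-t,\qquad S(t)=-h'(t).$$

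Then $S(r)=0$. For $\beta>\alpha_0$ the majorizing function $h$ has no zero in $(-1,1)$, so $\alpha^*(\lambda)\le\alpha_0$.

One step of (1.1) is $G(x)=G_\lambda(x)=x+u+z$, where

$$f'(x)u=-f(x),\qquad f'(x)z+f''(x)\big(u,\tfrac12u+\lambda z\big)=0.\tag{2.2}$$

It is defined exactly when $f'(x)$ and $M=f'(x)+\lambda f''(x)u$ are invertible. Let $G_h$ be the step for $h$, and put $t_0=0$, $t_{n+1}=G_h(t_n)$.

We use the following results of [6, Lemmas 1, 2, 5]. If $\beta\le\alpha_0$ and $0\le\lambda\le1$, then $t_n$ increases to the smallest zero $r_1\le r$ of $h$, the sequence $x_n$ converges to a zero $x^*$ of $f$, and

$$\|f'(x)^{-1}\|\le1/S(\|x\|),\qquad\|f''(x)\|\le g''(\|x\|)\qquad(\|x\|<r),\tag{2.3}$$

$$\|x_n\|\le t_n,\qquad\|f(x_n)\|\le h(t_n),\qquad\|x^*-x_n\|\le r_1-t_n.\tag{2.4}$$

(The bound $H_h\le2\alpha$ in [6, Lemma 2] should read $H_h<\frac12$, which is all that the proof needs.)

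Let $d=r-t>0$ and $p=1/(2+\sqrt2d)<\frac12$. We have $S\asymp d$ and $g''/S=d^{-1}e^{O(d)}$ for $|t|<r$. If $\beta=\alpha_0$, then $h=2d^2/(1-t)$, and direct calculation gives

$$\frac hS=(1-p)d,\qquad H_h=2p^2,\qquad\frac{r-G_h(t)}d=p-\frac{(1-p)p^2}{1-2\lambda p^2}=p\,\frac{1-p+(1-2\lambda)p^2}{1-2\lambda p^2}.\tag{2.5}$$

For $\lambda\le\frac32$ the last quantity lies in $(0,\frac12)$ and equals $q+O(d)$, where

$$q=q(\lambda)=\tfrac12-b_*,\qquad b_*=\frac1{8-4\lambda}.$$

Hence $r-t_n\asymp q^n$ when $\beta=\alpha_0$ and $\lambda<\frac32$. Note that $q'<0$, $q(0)=\frac38$ and $q(1)=\frac14$. Finally, put

$$R(a,b,c)=\frac{(1-\lambda)a^2+(1-\lambda+\lambda a)b+c}{1-\lambda a},$$

so that $R(\frac12,b_*,0)=q$.

**Lemma 1.** (a) *Let $B=-f'^{-1}f''$, $B_3=-f'^{-1}f'''$ and $H=H_f=B(u,\cdot)$. The derivative of $x\mapsto x+u$ is $H$, and*

$$(I-\lambda H)G'(x)v=(1-\lambda)\big(H^2v+B(z,v)\big)+\lambda B(z,Hv)+B_3\big(v,u,\tfrac12u+\lambda z\big).\tag{2.6}$$

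(b) *Adjoin to $f(x)=0$ a scalar unknown $y$ and the equation $s(\sigma(x))y-\psi(x)=0$, where $\sigma$ is linear. Put*

$$a=-\frac{s'\sigma(u)}s,\qquad b=-\frac{s'\sigma(z)}s,\qquad c=-\frac{s''\sigma(u)\,\sigma(\frac12u+\lambda z)}s,$$

$$\psi_1=\psi+\psi'u,\qquad\psi_2=\psi'z+\psi''\big(u,\tfrac12u+\lambda z\big).$$

*If $s(1-\lambda a)\ne0$, the value of $y$ after one step is*

$$y_+=R(a,b,c)\,y+\frac{\big(1+(1-\lambda)a+\lambda b\big)\psi_1+\psi_2}{s(1-\lambda a)}.\tag{2.7}$$

*Proof.* (a) Differentiating (2.2) in the direction $v$ gives $u'v=-v+Hv$ and

$$(I-\lambda H)z'v=B(u+\lambda z,u'v)+B(v,z)+B_3\big(v,u,\tfrac12u+\lambda z\big).$$

Since $G'v=Hv+z'v$, (2.6) follows.

(b) The last components of (2.2) read $u_y=-(1-a)y+\psi_1/s$ and $(1-\lambda a)z_y=(b+c)y+(a+\lambda b)u_y+\psi_2/s$. Now use $y_+=y+u_y+z_y$. ∎

If $s=S$ and $\sigma$ moves by $G_h$, comparison with (2.6) shows that $R(a,b,c)=G_h'$.

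## 3. Test Equations

We work in $\ell^1_N$, with coordinates $\xi_j$ and unit vectors $e_j$. The norm of a multilinear map on this space is its largest norm on tuples of unit vectors. Let $\mathcal K(\beta)$ be the class of maps $f=I-T$, for any $N$, which are $C^\infty$ on the open unit ball and satisfy

$$\|T(0)\|\le\beta,\qquad T'(0)=0,\qquad\|T''(0)\|\le2,\qquad\|T'''(x)\|\le g'''(\|x\|).$$

Call $T$ *dominated* if its components are power series with nonnegative coefficients, whose sum is at most $g(\xi_1+\dots+\xi_N)$ coefficient by coefficient.

**Lemma 2.** *If $T$ is dominated, then $I-T\in\mathcal K(\beta)$. Suppose also that $\xi_i^3$ has coefficient 1 in the component $T_l$. Let $\|v\|\le1$, and let $\chi\in C^\infty(\mathbb R)$ vanish near 0 and satisfy $0\le\chi'''\le6$. Then the conclusion remains true after $\chi(\xi_i)(v-e_l)$ is added to $T$.*

*Proof.* Replacing each $\xi_j$ by $|\xi_j|$ bounds every partial derivative of $T$ of order $m$ by $g^{(m)}(\|x\|)$. The added term vanishes near 0, and the only third derivative that it changes is $\partial_i^3T$. The norm of the latter is now at most

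$$\big(g'''(\|x\|)-6\big)+\|(6-\chi''')e_l+\chi'''v\|\le g'''(\|x\|).\qquad∎$$

Starting from $x_0=0$, we say that $f$ *escapes* if some iterate has norm greater than $r$. We say that $f$ *breaks down* if the step is undefined at some iterate in the open unit ball.

**Lemma 3.** *Let $\lambda\notin[0,1]$, and suppose that some $f\in\mathcal K(\beta)$ escapes or breaks down. Then for every $a>\beta$ there is a polynomial map on some $\ell^1_N$ with the following properties.*

(a) *It satisfies (2.1) with $\alpha<a$ on the whole ball $\|x\|<1/\gamma$.*

(b) *For all starting points near 0, the sequence (1.1) is defined for all $n$ and does not converge.*

*In particular, $\alpha^*(\lambda)\le\beta$.*

*Proof.* Take $\gamma>1$ and $\beta'>\beta$ with $\beta'\gamma<a$. Then $f$, and every map close to $f$ in $C^3$, satisfies (2.1) with the constants $\beta',\gamma$ on $\|x\|<1/\gamma$. We first arrange that some iterate has norm at least 1.

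Suppose that $r<\|x_n\|<1$. Choose a functional $\varphi$ with $\|\varphi\|\le1$ and $\varphi(x_n)=r$, and adjoin a coordinate $\zeta$ whose component of $T$ is $g'(\varphi(x))\zeta$. The new map belongs to $\mathcal K(\beta)$, because

$$g'''(\|x\|)+g''''(\|x\|)|\zeta|\le g'''(\|x\|+|\zeta|).$$

Its iterates are $(x_k,0)$. Since $g'(r)=1$, it breaks down at the latest at $k=n$.

So suppose that $f$ breaks down at $x_k$. This point differs from the earlier iterates, so we may change $f(x_k),f'(x_k),f''(x_k)$ slightly without affecting them. By (2.2),

$$G(x)-x=\Big(1-\frac1{2\lambda}\Big)u-\frac1{2\lambda}M^{-1}f(x).\tag{3.1}$$

We use two elementary facts. For $v\ne0$, every small change of the matrix $f''v$ comes from a small change of $f''$. If $Av=0$ and $v,y\neq0$, there are invertible matrices $A_t\to A$, as $t\to0$, with $A_tv=ty$.

If $f'$ is invertible and $Mv=0$ with $v\ne0$, then $u\neq0$, and we change $f''$ so that $M^{-1}f=v/t$. If $f'v=0$ with $v\neq0$, we first make $f(x_k)\neq0$ and $f''v$ invertible. We then change $f'$ so that $u=v/t$, which forces $M^{-1}\to0$. In both cases (3.1) tends to infinity as $t\to0$.

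Now let $x_m$ be the first iterate of norm at least 1. Extend $f$ smoothly to the whole space, keeping it unchanged near the earlier iterates and near the ball $\|x\|\le1/\gamma$, and putting $f(x)=x$ near $x_m$. Then $G^{m+1}$ sends a small closed ball $U$ around 0 to the point 0. Approximate $f$ by a polynomial in $C^3$ on a large ball. For this polynomial, $G^{m+1}(U)\subset U$, and $G^m(U)$ lies near $x_m$. This proves (b). ∎

Escape persists when $T(0)$ is multiplied by a number slightly less than 1. Hence *if some $f\in\mathcal K(\alpha_0)$ escapes, Lemma 3 applies with some $\beta<\alpha_0$.*

All our examples are triangular. The first coordinates are therefore iterated independently of the later ones, and they stay fixed once they solve their own equations.

We next construct an equation whose coordinates record the successive increments of the majorizing sequence for $\lambda_0\in\{0,1\}$. The index $\Phi$ below is a variant of the Strahler number of a tree, whose connection with Newton's method appears in [3].

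Let $N=2n+1$, and say that the indices $2k+1$ and $2k+2$ have stage $k$. Given indices $j_1,\dots,j_m$, let $k$ be their largest stage and discard those of lower stage. Define $\Phi(j_1,\dots,j_m)$ as follows.

- If one index remains, $\Phi$ is that index.
- If two remain and both equal $2k+1$, then $\Phi=2k+2$. When $\lambda_0=1$, the same value is given to the pair $\{2k+1,2k+2\}$.
- Otherwise $\Phi=2k+3$.

Values above $N$ are replaced by $N$. Put

$$T(x)=\beta e_1+\sum_{m\ge2}\ \sum_{j_1,\dots,j_m}\xi_{j_1}\cdots\xi_{j_m}\,e_{\Phi(j_1,\dots,j_m)}.\tag{3.2}$$

Write $\tau_j=\xi_1+\dots+\xi_j$, $\sigma=\tau_N$ and $V_j=\operatorname{span}(e_1,\dots,e_j)$. Then $T$ is triangular and dominated. Moreover $\sigma\circ T=g\circ\sigma$, so $\sigma$ moves by $G_h$. For $k<n$, collecting monomials gives

$$\begin{aligned}T_1+\dots+T_{2k+1}&=g(\tau_{2k})+g'(\tau_{2k})\xi_{2k+1},\\T_{2k+2}&=g'(\tau_{2k})\xi_{2k+2}+g''(\tau_{2k})\xi_{2k+1}\big(\tfrac12\xi_{2k+1}+\lambda_0\xi_{2k+2}\big),\end{aligned}\tag{3.3}$$

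$$T^{(m)}(x)(e_{j_1},\dots,e_{j_m})=g^{(m)}(\sigma(x))\,e_{\Phi(j_1,\dots,j_m)}\qquad(x\in V_{2k},\ \max j_i>2k).\tag{3.4}$$

For $\beta\le\alpha_0$, let $\bar t_k$ be the majorizing sequence for $\lambda_0$, and let $\bar u_k,\bar z_k$ be the two parts (2.2) of its steps. Put

$$\bar x_k=\sum_{i<k}(\bar u_ie_{2i+1}+\bar z_ie_{2i+2}).$$

**Lemma 4.** *Let $f=I-T$ be given by (3.2), and let $k<n$. Then $\bar x_k$ solves the first $2k$ equations, and $G_{\lambda_0}(\bar x_k)=\bar x_{k+1}$. For any real $\lambda$, the following hold whenever $G_\lambda(x)$ is defined.*

(a) *If $\lambda_0=0$ and $x$ agrees with $\bar x_k$ in the first $2k$ coordinates, then $G_\lambda(x)$ agrees with $\bar x_{k+1}$ in the first $2k+2$.*

(b) *If $\lambda_0=1$ and $x\in V_{2k}$, then $u\in V_{2k+1}$ and $z\in V_{2k+2}$.*

*Proof.* By (3.3), once the first $2k$ equations are solved, the next two are the equations defining $\bar u_k$ and $\bar z_k$. Hence $f(\bar x_k)=-h(\bar t_k)e_{2k+1}$. By (3.4), the step for $\lambda_0$ has $u=\bar u_ke_{2k+1}$ and $z=\bar z_ke_{2k+2}$.

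In (a) the first $2k$ coordinates do not move. Put $(X,Z)=(\xi_{2k+1},\xi_{2k+2})\,g''(\bar t_k)/S(\bar t_k)$. The next two equations become

$$X=H_h(\bar t_k),\qquad Z=\tfrac12X^2.\tag{3.5}$$

For any quadratic system, (2.2) implies

$$f(G(x))=(1-\lambda)f''(u,z)+\tfrac12f''(z,z).\tag{3.6}$$

For (3.5) the $X$-component of $z$ is zero, so the right side vanishes.

In (b) we have $f(x)\in V_{2k+1}$. The map $f'(x)$ preserves $V_{2k+1}$ and $V_{2k+2}$, and $f''(x)$ maps $V_{2k+1}\times V_{2k+2}$ into $V_{2k+2}$. The claim follows from (2.2). ∎

## 4. The Range of the Parameter

Call $\lambda$ *defective* if some $f\in\mathcal K(\beta)$ with $\beta<\alpha_0$ escapes or breaks down.

**Lemma 5.** *Every $\lambda<0$ is defective.*

*Proof.* Take $\lambda_0=0$. Since $q(\lambda)>q(0)$, at $\beta=\alpha_0$ there is an $n$ with $r-t_n>2(r-\bar t_n)$. This remains true for slightly smaller $\beta$. Consider (3.2), and suppose that it reaches $x_n$ without breakdown or earlier escape. The coordinates of $x_n$ sum to $t_n$. By Lemma 4(a), the first $2n$ of them sum to $\bar t_n$. Therefore

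$$\|x_n\|\ge\bar t_n+|t_n-\bar t_n|\ge2\bar t_n-t_n>r.\qquad∎$$

For $\lambda>1$ we exploit an overshoot in the first step. Assume $2\lambda\beta<1$ and take (3.2) with $\lambda_0=1$, so that $T_1=\beta$ and $T_2=\xi_1^2+2\xi_1\xi_2$. At $x_1$, and at all later iterates, the coordinate $\xi_2$ equals respectively

$$\xi^+=\frac{\beta^2}{1-2\lambda\beta}\qquad\text{and}\qquad\xi^*=\frac{\beta^2}{1-2\beta}.$$

Put $\omega=\xi^+-\xi^*>0$. For $0<\vartheta<\omega$, choose a smooth $\chi_0$ which vanishes on $(-\infty,\xi^+-\vartheta]$ and satisfies $0\le\chi_0'''\le6$ and $\chi_0''(\xi^+)\ge\vartheta$. Let $\chi=\mu\chi_0$ with $0<\mu\le1$, and subtract $\chi(\xi_2)$ from $T_3$, as Lemma 2 permits.

The iteration meets this term only at $x_1$. There $u_2=-\omega$ and $z_2=0$, so for $\psi=\chi(\xi_2)$ we have

$$\psi_1=\chi(\xi^+)-\omega\chi'(\xi^+)<0,\qquad\psi_2=\tfrac12\omega^2\chi''(\xi^+)>0,\qquad|\psi_1|\le\frac{2\vartheta}\omega\psi_2.\tag{4.1}$$

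Write $\sigma_n=\sigma(x_n)$ and $d_n=r-\sigma_n$. With $S,h,g''$ evaluated at $t_1$, the second step satisfies

$$S\sigma(u)=h-\psi_1,\qquad\big(S-\lambda g''\sigma(u)\big)\sigma(z)=\tfrac12g''\sigma(u)^2-\psi_2.\tag{4.2}$$

Afterwards $\sigma_{n+1}=G_h(\sigma_n)$. If $S(t_1)\neq0$, then $\sigma_2$ is a rational function of $\mu$. It is not constant, since formally $\sigma_2\sim(1-\frac1{2\lambda})\sigma(u)$ as $\mu\to\infty$. In the next two lemmas we take $N=3$.

**Lemma 6.** *Every $\lambda>\frac32$ is defective.*

*Proof.* Suppose not. The number $t_1=\beta+\beta^2/(1-2\lambda\beta)$ cannot equal $r$ for $\beta<\alpha_0$, since $f=-h$ would break down. Hence $2\lambda\alpha_0<1$, and $t_1\le r$ at $\beta=\alpha_0$. Choose $\chi$ as above for $\beta=\alpha_0$, and keep it for smaller $\beta$.

Suppose that $t_1=r$ at $\beta=\alpha_0$. As $\beta\uparrow\alpha_0$, (4.2) gives $\sigma(u)\to\infty$ and $\sigma(z)\sim-\sigma(u)/(2\lambda)$. So $x_2$ escapes, a contradiction.

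Thus $t_1<r$ at $\beta=\alpha_0$. For this $\beta$, choose $\mu$ outside a countable set, so that the second step is defined and the orbit of $\sigma_2$ avoids the zeros of $S$ and of $1-\lambda H_h$. Since there is no escape, $|\sigma_n|<r$ for all $n$.

For fixed $n\ge2$, the number $1-\lambda H_h(\sigma_n)$ is continuous and nonzero for $0<\beta\le\alpha_0$, and it tends to 1 as $\beta\to0$. It is therefore positive at $\beta=\alpha_0$. Now (2.5) gives $0<d_{n+1}<d_n/2$, so $p\to\frac12$. But then

$$1-p+(1-2\lambda)p^2\to\tfrac14(3-2\lambda)<0,$$

which contradicts $d_{n+1}>0$. ∎

In the remaining range the scalar sequence behaves well. We use $\chi$ to give additional coordinates a small nonzero value, and then amplify their effect at many different scales.

**Lemma 7.** *Every $\lambda\in(1,\frac32]$ is defective.*

*Proof.* Let $\beta=\alpha_0$ and $S_n=S(\sigma_n)$. For $\delta\ge0$, adjoin a coordinate $w$ whose component of $T$ is

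$$\frac{g'(\sigma)}{1+\delta}\,w+\chi(\xi_2).\tag{4.3}$$

Here $\sigma$ still denotes $\xi_1+\xi_2+\xi_3$. Let $w_n(\delta)$ be the value of $w$ after $n$ steps, so that $w_1(\delta)=0$.

Choose first $\vartheta$ and then $\mu$ small. Then $0<\sigma_2<r$, and $0<g''\sigma(u)/S<\frac12$ in the second step. Also $w_2(0)\ne0$, by (2.7) and (4.1). Avoiding countably many $\mu$, we may assume that $G_h'(\sigma_n)\ne0$ for $n\ge2$. These choices are now fixed.

For $n\ge2$, Lemma 1(b) gives

$$w_{n+1}(\delta)=\rho_n\Big(\frac{S_n}{S_n+\delta}\Big)w_n(\delta),\qquad\rho_n(\theta)=R(\theta a_n,\theta b_n,\theta c_n),\tag{4.4}$$

where $(a_n,b_n,c_n)=(\frac12,b_*,0)+O(d_n)$, $0<a_n<\frac12$ and $\rho_n(1)=G_h'(\sigma_n)$.

If $\lambda=\frac32$, then by (2.5) the function $r-G_h$ has a double zero at $r$. Hence $G_h'(\sigma_n)d_n/d_{n+1}\to2$, and $|w_n(0)|/d_n\to\infty$. Since the norm of the iterate is at least $\sigma_n+|w_n(0)|$, the system escapes. From now on let $\lambda<\frac32$.

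*Step 1. A jump at every small scale.* Put $W_n(\delta)=w_n(\delta)/S_n$. We have $S_{n+1}/S_n=q+O(d_n)$ and $\sum d_n<\infty$. Hence $W_n(0)$ tends to a nonzero limit. Since $\rho_n(0)=0$, we also have $W_n(\delta)\to0$ for each $\delta>0$.

Take $\delta=\kappa S_n$ with a small fixed $\kappa>0$. The functions $\rho_k$ are uniformly Lipschitz on $[0,1]$, the numbers $|\rho_k(1)|$ are bounded below, and $\sum_{2\le k<n}\delta/S_k=O(\kappa)$. Thus $W_n(\delta)=W_n(0)(1+O(\kappa))$. Moreover, as $n\to\infty$,

$$\frac{W_{n+1}(\delta)}{W_n(\delta)}\to\frac{R(\theta/2,\theta b_*,0)}q,\qquad\theta=\frac1{1+\kappa}.$$

The limit is a nonconstant rational function of $\theta$, so we may fix $\kappa$ for which it differs from 1. Consequently there is $\eta_0>0$ such that, for all large $n$,

$$|W_{n+1}(\kappa S_n)-W_n(\kappa S_n)|\ge2\eta_0 .$$

Given an even $m$, choose $n_1\ll n_2\ll\dots\ll n_m$, and put $\delta_i=\kappa S_{n_i}$ and $J_n=\sum_i(-1)^iW_n(\delta_i)$. Consider the step $n=n_i$. The terms with $l<i$ are arbitrarily small. Those with $l>i$ are arbitrarily close to $\pm W_n(0)$, whose increment is arbitrarily small when $n_1$ is large. We can therefore arrange that

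$$|J_{n_i+1}-J_{n_i}|\ge\eta_0\qquad(i=1,\dots,m).\tag{4.5}$$

*Step 2. The system.* Adjoin coordinates $w^1,\dots,w^m$ of the form (4.3), with the parameters $\delta_i$. Adjoin one more coordinate $y$, whose component of $T$ is

$$g'(\sigma)y+j^2,\qquad j=\sum_i(-1)^iw^i .$$

As $\ell^1$ coordinates we use $\xi_1,\xi_2,\xi_3,y$ and the differences $v^i=w^i-w^{i-1}$, where $w^0=0$.

Put $\ell_i=1/(1+\delta_i)$, an increasing sequence, and $\ell_0=0$. Apart from $\chi$, the component belonging to $v^i$ is

$$g'(\sigma)\big(\ell_iv^i+(\ell_i-\ell_{i-1})w^{i-1}\big),$$

and $j=v^2+v^4+\dots+v^m$. All coefficients are nonnegative. The components sum to $g(\sigma)+g'(\sigma)(\ell_mw^m+y)+j^2$, which is at most $g(\sigma+w^m+y)$ coefficient by coefficient. Among the new components, $\chi$ occurs only in that of $v^1$. By Lemma 2 the system belongs to $\mathcal K(\alpha_0)$.

All steps are defined. Indeed, in the variables $\xi_1,\xi_2,\sigma,w^i,y$, the matrices $f'$ and $M$ are triangular with nonzero diagonal.

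*Step 3. A monotone quantity.* Suppose that the system does not escape. All constants in this step are independent of $m$ and of the $\delta_i$.

At the $n$-th iterate, $n\ge2$, we have $\sum|v^i|+|y|\le d=d_n$, so $|j|\le d$. The Newton correction of $w^i$ is $-(1-\theta_ia_n)w^i$, where $\theta_i=S_n/(S_n+\delta_i)$ increases with $i$. Multiplying the $w^i$ by an increasing sequence in $[0,1]$ does not increase $\sum|v^i|$. Hence $|j(u)|\le2d$.

Let the subscript $+$ mark values at the next iterate, and put

$$A=-j(u)-\tfrac12j,\qquad\Omega=qj-j_+ .$$

Then $j(z)=-b_*j+A-\Omega$. Apply (2.7) with $s=S$ and $\psi=j^2$, for which

$$\psi_1=-2jA,\qquad\psi_2=j(u)^2+2\big(j+\lambda j(u)\big)j(z).$$

Since $b_*(2-\lambda)=\frac14$, the terms in $j^2$ and $jA$ cancel, and

$$Sy_+=qSy-2j\Omega-\frac{(2\lambda-1)A^2-2\lambda A\Omega}{1-\lambda/2}+O(d^3).$$

Using $S_+=qS+O(d^2)$, we obtain

$$S_+y_+-j_+^2=q^2(Sy-j^2)-\Omega^2-\frac q{1-\lambda/2}\big[(2\lambda-1)A^2-2\lambda A\Omega\big]+O(d^3).\tag{4.6}$$

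Here

$$0<\frac q{1-\lambda/2}=\frac{3-2\lambda}{2(2-\lambda)^2}\le\frac12,$$

and the bracket is at least $-\lambda^2\Omega^2/(2\lambda-1)\ge-\frac98\Omega^2$. Also $j/S=J_n$ and $\Omega/(qS)=J_n-J_{n+1}+O(d)$. Dividing (4.6) by $S_+^2$, we find that $Q_n=y/S-J_n^2$ satisfies

$$Q_{n+1}\le Q_n-\tfrac7{16}(J_{n+1}-J_n)^2+O(d_n).$$

But $Q_n=O(1)$ and $\sum d_n<\infty$. Hence $\sum(J_{n+1}-J_n)^2=O(1)$, which contradicts (4.5) for large $m$. So the system escapes, and the remark after Lemma 3 completes the proof. ∎

Lemmas 3, 5, 6 and 7, together with the convergence theorem of [6], give our main result.

**Theorem 4.1.** *For real $\lambda$, the following statements are equivalent.*

(a) $0\le\lambda\le1$.

(b) *In all real Banach spaces, the γ-condition with $\alpha\le3-2\sqrt2$ implies that (1.1) is defined and converges to a zero of $f$.*

(c) $\alpha^*(\lambda)=3-2\sqrt2$.

*For every other real $\lambda$ there is a polynomial map on some $\ell^1_N$ which satisfies (2.1) with $\alpha<3-2\sqrt2$ on the whole ball $\|x-x_0\|<1/\gamma$, and for which (1.1) is defined but does not converge from any starting point near $x_0$.*

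## 5. Stability of the Iteration

In this section $0\le\lambda\le1$, and $f$ satisfies the normalized γ-condition with $\beta\le\alpha_0$. We put $d_n=r-t_n$. All constants are absolute.

**Lemma 8.** *There is $\nu_*>0$ such that, if $\|x-x_n\|\le\nu d_n$ with $\nu\le\nu_*$, then $G(x)$ is defined and*

$$\|u\|\le Cd_n,\qquad\|H_f(x)\|\le\tfrac34,\qquad\|G'(x)\|\le q+C(\nu+d_n).$$

*Proof.* By (2.3), (2.4) and the expansion $f(x)=f(x_n)+f'(x)(x-x_n)+O(\nu^2d_n^2)$,

$$\|B\|\le(1+C\nu)\frac{g''(t_n)}{S(t_n)},\qquad\|u\|\le(1+C\nu)\frac{h(t_n)}{S(t_n)}+C\nu d_n,\qquad\|B_3\|\le\frac C{d_n}.$$

Since $h$ increases with $\beta$, (2.5) gives $\|u\|\le Cd_n$ and $\|B\|\,\|u\|\le\frac12+C\nu$. Hence $\|B\|\,\|z\|\le b_*+C\nu$. The coefficients in (2.6) are nonnegative, so

$$\|G'(x)\|\le R\big(\tfrac12+C\nu,\ b_*+C\nu,\ Cd_n\big)\le q+C'(\nu+d_n).\qquad∎$$

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $0\le\lambda\le1$, let $f$ satisfy the γ-condition with $\alpha<\alpha_0$, and let $0\le\varepsilon\le c/\log^2(\alpha_0-\alpha)$. Starting from $\tilde x_0=x_0$, choose each $\tilde x_{n+1}$ subject to*

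$$\|\tilde x_{n+1}-G_\lambda(\tilde x_n)\|\le\varepsilon\,\|f'(\tilde x_n)^{-1}f(\tilde x_n)\|.\tag{5.1}$$

*Then all steps are defined, $\|H_f(\tilde x_n)\|\le\frac34$, and $\tilde x_n\to x^*$.*

*Proof.* Put $\Delta=r-r_1$. Then $\alpha_0-\beta=2\Delta^2/(1-r_1)$.

Let $\theta$ be a small absolute constant, and suppose that $e=\|x-x^*\|\le\theta\Delta$. By (2.3), $\|f'(x)^{-1}\|\le C/\Delta$. Therefore

$$\|x+u-x^*\|\le C\theta e,\qquad\|u\|\le2e,\qquad\|H_f(x)\|\le C\theta,\qquad\|z\|\le C\theta e.$$

So a step (5.1) at least halves $e$. It suffices to show that $\tilde x_n$ reaches this ball.

As $S$ is concave, $h(t)=\int_t^{r_1}S\ge\frac12(r_1-t)S(t)$. Hence $r_1-t_n\le2^{-n}$, and there is $n_0\le C|\log(\alpha_0-\beta)|$ such that

$$r_1-t_{n_0}\le\tfrac12\theta\Delta,\qquad\sum_{n\le n_0}d_n\le(n_0+1)\Delta+2\le C.$$

The scalar step increases with $\beta$, so (2.5) gives $d_{n+1}/d_n\ge q/(1+Cd_n)$. Put $\nu_n=\|\tilde x_n-x_n\|/d_n$. As long as $\nu_n\le\nu_*$, Lemma 8 and the mean value inequality yield

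$$\nu_{n+1}\le(1+C\nu_n+Cd_n)\nu_n+C\varepsilon,\qquad\nu_0=0.$$

While $\sum_{k<n}\nu_k\le\nu_*$ and $n\le n_0$, this implies $\nu_n\le C'\varepsilon n$. For small $c$ we have $C'\varepsilon n_0^2\le\min(\nu_*,\theta/4)$, so the induction continues up to $n_0$. It gives $\|\tilde x_{n_0}-x^*\|\le\theta\Delta$. ∎

## 6. The Optimal Constant near the Endpoints

We now construct equations on which the iteration fails almost as early as Theorem 5.1 permits. Let either $\lambda=1+\varepsilon$ and $\lambda_0=1$, or $\lambda=-\varepsilon$ and $\lambda_0=0$. For a large constant $K$, put

$$n=\Big\lceil K\sqrt{\varepsilon^{-1}\log(1/\varepsilon)}\Big\rceil,\qquad\beta=\alpha_0-100^{-n},\qquad\eta=\varepsilon+\varepsilon^2n^2.$$

We take $\varepsilon$ small in terms of $K$, so that $n\eta$ is small. The other constants do not depend on $K$. Write $q_0=q(\lambda_0)$ and $\bar d_k=r-\bar t_k$.

**Lemma 9.** *Let $\sigma_2=\bar t_2+O(\varepsilon)$, let $\sigma_{k+1}=G_h(\sigma_k)$ with the parameter $\lambda$, and put $d_k=r-\sigma_k$. For $2\le k\le n$,*

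$$\bar d_k\asymp q_0^k,\qquad\log\frac{d_k}{\bar d_k}=k\log\frac{q(\lambda)}{q_0}+O(\varepsilon).\tag{6.1}$$

*Proof.* Both $q_0$ and $q(\lambda)$ exceed $0.24$. For $d\ge c(0.24)^n$, the change of $\beta$ alters the quantities in (2.5) by a relative amount $O(100^{-n}/d^2)=O(\varepsilon^2)$. This gives the first claim. It also shows that $L_k=\log(d_k/\bar d_k)$ satisfies, as long as $|L_k|\le1$,

$$L_{k+1}=L_k+\log\frac{q(\lambda)}{q_0}+O\big(\bar d_k(|L_k|+\varepsilon)+\varepsilon^2\big).$$

Hence $L_k=O(\varepsilon k)$. Since $\sum k\bar d_k=O(1)$, the errors sum to $O(\varepsilon)$. ∎

**Lemma 10.** *In both cases, if $K$ is large and $\varepsilon$ is small, some $f\in\mathcal K(\beta)$ escapes or breaks down.*

*Proof.* We extend (3.2) by coordinates $y_j$, and assume that there is no breakdown or escape before the $n$-th iterate. Let $x_k$ denote the part of the $k$-th iterate in the original coordinates, and put $v_k=x_k-\bar x_k$. Then $\sigma(v_k)=\bar d_k-d_k$. We shall find a new coordinate $Y_k$ of the $k$-th iterate such that

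$$|Y_2|\ge c\varepsilon^4,\qquad|Y_{k+1}|\ge q_0\exp\big(c\varepsilon k-C\eta-C\bar d_k\big)|Y_k|\quad(2\le k<n).\tag{6.2}$$

By (6.1), this implies $|Y_n|/d_n\ge c'\varepsilon^4\exp(c\varepsilon n^2/3)$. For large $K$ the right side exceeds 1, and the $n$-th iterate escapes.

*Case 1: $\lambda=1+\varepsilon$.* Adjoin $y_5,\dots,y_{2n+1}$, put $y_4=0$, and give $y_j$ the component

$$g'(\tau_{j-1})y_j+g''(\tau_{j-2})\xi_{j-1}y_{j-1}.$$

In the sum of the components, the factor of $y_j$ is at most $g'(\tau_j)$ coefficient by coefficient. So the map is dominated.

Take $\chi$ as in (4.1), with $\mu=1$ and $\vartheta=\varepsilon^2$. Subtract $\chi(\xi_2)$ from $T_3$, and add it to the component of $y_5$. Lemma 2 applies. Here $\omega\asymp\varepsilon$, $\psi_2\asymp\varepsilon^4$ and $\psi_1=O(\varepsilon^5)$. After two steps, therefore, $y_5\asymp\varepsilon^4$ by (2.7), the later $y_j$ vanish, $x_2\in V_4$, and $\|v_2\|=O(\varepsilon)$. The term $\chi$ plays no further part.

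By Lemma 4(b), $x_k\in V_{2k}$, $u\in V_{2k+1}$ and $z\in V_{2k+2}$. Let $Y_k$ be the value of $y_{2k+1}$ at the $k$-th iterate, and suppose inductively that the later $y_j$ vanish. With $S,g''$ evaluated at $\sigma_k$, the Newton correction of $y_{2k+2}$ is $g''u_{2k+1}Y_k/S$, and those of the later $y_j$ are zero. The second equation of (2.2) then gives

$$Y_{k+1}=\frac{\lambda}{1-\lambda H_h(\sigma_k)}\Big(\frac{g''}S\Big)^2u_{2k+1}z_{2k+2}\,Y_k,\tag{6.3}$$

and the coordinates after $y_{2k+3}$ remain zero.

It remains to estimate $u_{2k+1}$ and $z_{2k+2}$. The bounds on $u$ and $H_f$ in Lemma 8 also hold for the complexification of (3.2). Hence $G_\lambda(x)-x$ is holomorphic and $O(\bar d_k)$ for $\|x-\bar x_k\|<\nu_*\bar d_k$ and $|\lambda-1|<\frac1{10}$. Put $\nu_k=\|v_k\|/\bar d_k$. By Cauchy's estimates,

$$\begin{aligned}x_k+u&=\bar x_k+\bar u_ke_{2k+1}+H_f(\bar x_k)v_k+O(\nu_k^2\bar d_k),\\v_{k+1}&=G_{\lambda_0}'(\bar x_k)v_k+O\big((\nu_k^2+\varepsilon)\bar d_k\big).\end{aligned}\tag{6.4}$$

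Since $v_k\in V_{2k}$, (2.6) and (3.4) show that the two linear terms are

$$H_h(\bar t_k)\sigma(v_k)e_{2k+1}\qquad\text{and}\qquad G_h'(\bar t_k)\sigma(v_k)e_{2k+2},$$

where $G_h'$ refers to $\lambda_0$. Both coefficients $H_h,G_h'$ are positive and bounded. In particular,

$$\|v_{k+1}\|\le|\sigma(v_{k+1})|+C(\nu_k^2+\varepsilon)\bar d_k ,$$

so $\nu_k=O(\varepsilon k)$ by (6.1) and induction. Also $\sigma(v_k)\ge-C\varepsilon\bar d_k$. Therefore

$$u_{2k+1}\ge(1-C\eta)\bar u_k,\qquad z_{2k+2}\ge(1-C\eta)\bar z_k.$$

By (2.5), the multiplier in (6.3) is thus at least $\frac14(\bar d_k/d_k)^2e^{-C(\eta+\bar d_k)}$. Together with (6.1), this proves (6.2).

*Case 2: $\lambda=-\varepsilon$.* Adjoin $y_4,\dots,y_{2n}$. Give $y_4$ the component $g'(\tau_2)y_4$. For $k\ge2$, give $y_{2k+1}$ and $y_{2k+2}$ the components

$$g'(\tau_{2k})y_{2k+1}+g''(\tau_{2k})\xi_{2k+1}y_{2k},$$

$$g'(\tau_{2k})y_{2k+2}+g''(\tau_{2k})\big(\xi_{2k+1}y_{2k+1}+\xi_{2k+2}y_{2k}\big).$$

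The map is dominated, for the same reason as before.

At $x_1$ the coordinate $\xi_3$ equals $\xi^-=2\lambda\beta^3/(1-2\lambda\beta)\asymp-\varepsilon$. From $x_2$ on it equals $\bar u_1\asymp1$. Choose $\chi$ vanishing on $[\xi^-+\varepsilon^2,\infty)$, with $0\le\chi'''\le6$ and $\chi''(\xi^-)\asymp-\varepsilon^2$. Subtract $\chi(\xi_3)$ from $T_5$, and add it to the component of $y_4$. Lemma 2 applies again.

In the second step, $\psi_1=O(\varepsilon^4)$ and $|\psi_2|\asymp\varepsilon^2$, so $|y_4|\asymp\varepsilon^2$ afterwards. Also $v_2\in V_7$ and $\|v_2\|=O(\varepsilon)$. By Lemma 4(a), the first $2k$ coordinates of $v_k$ vanish for every $k$.

Let $Y_k$ be the value of $y_{2k}$ at the $k$-th iterate, and suppose inductively that the earlier $y_j$ vanish. These coordinates and $\xi_1,\dots,\xi_{2k}$ do not move. After scaling, the next equations are (3.5) and

$$y_{2k}=0,\qquad y_{2k+1}=Xy_{2k},\qquad y_{2k+2}=Xy_{2k+1}+Zy_{2k}.$$

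Put $U=H_h(\bar t_k)-X$. The Newton corrections of $X$ and $y_{2k}$ are $U$ and $-Y_k$. The components of $z$ belonging to $X,Z,y_{2k},y_{2k+1}$ are $0,\frac12U^2,0,-UY_k$. By (3.6), the step makes $y_{2k}=y_{2k+1}=0$ and

$$Y_{k+1}=\tfrac32(1-\lambda)\big(H_h(\bar t_k)-X\big)^2Y_k.\tag{6.5}$$

To estimate $X$, we show that $v_k$ is concentrated in the coordinate $2k+1$. For vectors supported on indices $j>2k$, put

$$|v|_k=\sum_jL^{j-2k}|v_j|,$$

where $L\ge1$ is an absolute constant chosen below. Since $\Phi\le\max j_i+2$, (3.4) bounds $T^{(m)}(\bar x_k)$ in this norm by $L^2g^{(m)}(\bar t_k)$. Thus

$$f(\bar x_k+v)=-h(\bar t_k)e_{2k+1}+S(\bar t_k)v+O(|v|_k^2),$$

also for complex $v$. So the step is holomorphic and $O(\bar d_k)$ in this norm for $|v|_k<c\bar d_k$ and $|\lambda|<c$. The second line of (6.4) therefore holds in this norm, now with $\nu_k=|v_k|_k/\bar d_k$.

By (2.6) and (3.4),

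$$G_0'(\bar x_k)e_j=G_h'(\bar t_k)\,e_{\max(j,2k+3)}\qquad(j>2k),$$

and $G_h'(\bar t_k)\bar d_k/\bar d_{k+1}\le C_0$, with $C_0$ independent of $L$. Let $m_k\bar d_k$ be the norm $|\cdot|_k$ of $v_k$ with its coordinate $2k+1$ deleted. Then $\nu_k\le C(m_k+\varepsilon k)$ by (6.1), and

$$m_{k+1}\le C_0L^{-2}m_k+C\big((m_k+\varepsilon k)^2+\varepsilon\big),\qquad m_2=O(\varepsilon).$$

Choosing $L^2\ge2C_0$, we get $m_k=O(\eta)$ by induction. Hence the coordinate $\xi_{2k+1}$ of $x_k$ equals $\bar d_k-d_k+O(\eta\bar d_k)$. By (6.1), $-X\ge c\varepsilon k-C\eta$. Since $H_h(\bar t_k)=\frac12e^{O(\bar d_k+\varepsilon^2)}$, (6.5) gives (6.2). ∎

**Theorem 6.1.** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for real $\lambda$ with $0<\varepsilon=\operatorname{dist}(\lambda,[0,1])\le\varepsilon_0$,*

$$\exp\Big(-C\sqrt{\varepsilon^{-1}\log(1/\varepsilon)}\Big)\le3-2\sqrt2-\alpha^*(\lambda)\le\exp\big(-c/\sqrt\varepsilon\big).$$

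*Proof.* The left inequality follows from Lemmas 10 and 3. For the right one, let $\lambda_0$ be the nearer endpoint. Whenever $\|H_f(x)\|\le\frac34$, the step $G_\lambda(x)$ is defined, and (1.1) gives

$$\|G_\lambda(x)-G_{\lambda_0}(x)\|\le C\varepsilon\|u\|.$$

Thus the iteration with parameter $\lambda$ is an instance of (5.1) for $\lambda_0$, with tolerance $C\varepsilon$. By Theorem 5.1 it converges whenever $\alpha_0-\alpha\ge\exp(-c/\sqrt\varepsilon)$. ∎

The same comparison shows that the exponent 2 of the logarithm in Theorem 5.1 cannot be lowered.

Two points are left open. One is the factor $\sqrt{\log(1/\varepsilon)}$ in Theorem 6.1. The other is the range of $\lambda$ under Smale's stronger hypothesis, which bounds all Taylor coefficients of an analytic map. Our examples for $\lambda>1$ use the freedom left by a bound on the third derivative, and do not decide that case.
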